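# A Parameterized Approximation Scheme for Nonlinear Network Flow Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of removing at most $k$ arcs from a passive potential-based network so that the load that can still be delivered is minimal. We show that enumerating the roughly $|A|^k$ attacks can be avoided at an arbitrarily small loss. Suppose that the potential function is a power law, all nodes have the same potential interval, and there are no flow bounds. We give a deterministic algorithm that finds an attack whose delivered load is at most $1+\varepsilon$ times the minimum. Its running time is $f(k,\varepsilon)$ times a polynomial of fixed degree. The graph, the resistances, and the numbers of entries and exits are arbitrary, and the attacked network may or may not be required to stay connected. As consequences, we obtain such schemes for effective resistance interdiction and for a defender-attacker-defender game. Unless FPT = W[1], the error $\varepsilon$ cannot be removed and neither assumption on the bounds can be dropped. The function $f$ is very large, so the result is a theoretical one.

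*2020 Mathematics Subject Classification.* 90C35, 90C26, 68Q27, 68W25.

*Key words and phrases.* Interdiction Games, Potential-Based Flows, Effective Resistance, Parameterized Approximation.

## 1. Introduction

Which $k$ simultaneous failures harm a supply network most? This question is commonly modeled as a bilevel problem, both for power grids [17] and for gas networks [1]. A leader removes at most $k$ arcs, and a follower then delivers as much load as the physics of the remaining network permits. In potential-based models [10], the physics are described by a power law that couples arc flows and node potentials.

Schmidt and Thürauf [19] give an exact method for the nonlinear problem, provided that the attacked network stays connected. Their method outperforms enumeration in experiments. However, its proof of termination rests on no-good cuts, so its worst-case bound is still the number of attacks. This leaves a basic question: can a worst attack be found, at least approximately, without having $k$ in the exponent of the running time?

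The known results are mostly negative. For a linear law with one entry and one exit, the problem amounts to maximizing an effective resistance. Etesami [9] proves that this is strongly NP-hard and, under the exponential time hypothesis, hard to approximate in polynomial time within a nearly polynomial factor. He also gives an algorithm whose ratio is polynomial in the size of the network. For classic capacitated flows, interdiction is about as hard to approximate as the densest subgraph problem [4], and the exact problem is W[1]-hard with respect to $k$ [8]. For potential-based flows, we are not aware of an earlier constant-factor approximation in time $f(k)$ times a polynomial, even in the linear case.

In this paper, we give a $(1+\varepsilon)$-approximation of the minimal delivered load in time $f(k,\varepsilon)$ times a polynomial (Theorem 1). It applies to every fixed power law with a rational exponent, under a common potential interval and without flow bounds. The leader may be subject to any linear matroid constraint. This includes the connectivity requirement of [19], but does not impose it. We also show that, unless FPT = W[1], there is no exact algorithm of this type and neither restriction on the bounds can be dropped (Theorem 4).

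The proof has two parts. First, we compute a few chains of nested cuts such that every harmful attack contains an arc of one of these cuts. Second, we show that the problem separates approximately along each such cut, with a number of boundary conditions that is independent of the size of the network. This is delicate because the cuts may be crossed by arbitrarily many arcs, and nonlinear networks cannot in general be reduced to their terminals [13]. A binary search along the chains combines the two parts.

Several ideas are borrowed. Covering the relevant arcs by chains of cuts goes back to treewidth reduction [16] and flow augmentation [12], which treat cuts with few edges or nodes. The scheme for minimum $k$-cut in [15] is a model for this type of result. Gluing functions with a cutoff is De Giorgi's device from the calculus of variations [7], and logarithmic cutoffs are classic in potential theory. Lemma 5 is a fractional variant of the grouping technique in [3]. Finally, the matroid constraint is handled with representative families [14].

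Section 2 states the problem and the main theorem, and Section 3 contains the lower bounds. The two structural results are proved in Section 4 and combined in Section 5. Section 6 lists open questions, and Appendix A deals with finite precision.

## 2. Problem Statement and Preliminary Results

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, where parallel arcs are allowed. The directions only fix the signs of flows. For $a=(u,v)$ and $\pi\in\mathbb R^V$, we write $\nabla_a\pi=\pi_u-\pi_v$. We are given resistances $\Lambda_a>0$, disjoint sets $V_+$ of entries and $V_-$ of exits, and a maximal injection or withdrawal $c_v\ge0$ for each of these nodes. The potential function is $\varphi(q)=\operatorname{sgn}(q)|q|^r$ with a fixed rational $r>0$. The values $r=2$, $1.852$, and $1$ correspond to gas, water, and linear networks.

After an attack $S\subseteq A$, the follower can deliver the load

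$$
\begin{aligned}
T(S)=\max_{b,q,\pi}\quad&\sum_{v\in V_-}b_v\\
\text{s.t.}\quad&\sum_{a\in\delta^{\rm out}(v)}q_a-\sum_{a\in\delta^{\rm in}(v)}q_a=\begin{cases}b_v,&v\in V_+,\\-b_v,&v\in V_-,\\0,&\text{else},\end{cases}\\
&\nabla_a\pi=\Lambda_a\varphi(q_a)\ \ (a\notin S),\qquad q_a=0\ \ (a\in S),\\
&0\le b\le c,\qquad\pi^-\le\pi\le\pi^+,\qquad q^-\le q\le q^+ .
\end{aligned}\tag{1}
$$

This is the follower's problem of [19], and the load shed is $\sum_{v\in V_-}c_v-T(S)$.

**Assumption 1.** *All nodes have the same potential interval, which has positive length, and the flow bounds are absent or redundant.*

After shifting the potentials and scaling $\Lambda$, this interval is $[0,1]$.

The set $\mathcal X$ of feasible attacks consists of all sets of at most $k$ arcs that are independent in a matroid given by a rational matrix. The free matroid gives the plain budget constraint. If $G$ is weakly connected, its cographic matroid gives the attacks that keep it so. Zero columns model protected arcs.

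In the main text, an operation on real numbers and the solution of a convex network problem such as (2) each count as one step. Appendix A removes this convention for rational data.

**Theorem 1.** *Let Assumption 1 be satisfied and let $\varepsilon\in(0,1]$. There is a deterministic algorithm that computes $S\in\mathcal X$ with*
$$T(S)\le(1+\varepsilon)\min_{S'\in\mathcal X}T(S')$$
*in $f(k,\varepsilon)(n+m)^{O(1)}$ steps. The function $f$ is computable, and the exponent is an absolute constant.*

Thus, the load shed of $S$ misses the maximum by at most $\varepsilon$ times the load that survives a worst attack.

We mostly work with energies. Let $p=1+1/r$ and $w_a=\Lambda_a^{-1/r}/p$. For $K\in\mathbb N$, let $\Gamma_K=\{0,1/K,\dots,1\}$. A *$K$-cost* is a nonnegative linear combination $L(\pi)$ of terms $|\pi_v-\beta|$ and $|\pi_v-\beta|^p$ with $v\in V$ and $\beta\in\Gamma_K$. For arbitrary weights $w\ge0$, we define

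$$
W_L(S)=\min_{\pi\in[0,1]^V}\ \sum_{a\notin S}w_a|\nabla_a\pi|^p+L(\pi),\qquad\overline W_L(S)=\min\{1,W_L(S)\}.\tag{2}
$$

Clipping $\pi$ to $[0,1]$ increases no term. Hence, a minimizer of (2) is also a minimizer over $\mathbb R^V$.

The first lemma expresses $T$ through two energies. It is a tool for which we claim no novelty. It combines the variational description of pipe flows [5, 2] with a comparison argument as in [21]. For $\Delta\ge1$, consider the $1$-cost
$$L^\Delta(\pi)=\Delta^{1-p}\Big(\sum_{v\in V_+}c_v|1-\pi_v|+\sum_{v\in V_-}c_v|\pi_v|\Big).$$

**Lemma 2.** *Let Assumption 1 be satisfied. A minimizer of (2) for $L^1$ yields an optimal solution of (1), and $W_{L^\Delta}(S)\le T(S)$ holds for all $\Delta\ge1$. For $\Delta>1$,*
$$
T(S)\le\frac{\Delta^pW_{L^\Delta}(S)-W_{L^1}(S)}{\Delta-1}\le\Delta^{1/r}\,T(S).\tag{3}
$$

*Proof.* For $\Delta\ge0$, let $T_\Delta$ be the value of (1) for the interval $[0,\Delta]$, and let
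$$\Phi(\Delta)=\min_{\pi\in\mathbb R^V}\sum_{a\notin S}w_a|\nabla_a\pi|^p+\sum_{v\in V_+}c_v(\Delta-\pi_v)^++\sum_{v\in V_-}c_v(\pi_v)^+ .$$
By clipping, there is a minimizer $\pi\in[0,\Delta]^V$, and $\Phi(\Delta)=\Delta^pW_{L^\Delta}(S)$ for $\Delta\ge1$. The optimality conditions extend $\pi$ to a feasible point $(b,q,\pi)$ of (1) for $[0,\Delta]$. They also give $b_v=c_v$ at entries with $\pi_v<\Delta$ and at exits with $\pi_v>0$.

For every feasible point and every $U\subseteq V$, the delivered load equals
$$(\text{net flow out of }U)+b(V_-\cap U)+b(V_+\setminus U).\tag{4}$$
Let $(b',q',\pi')$ be another feasible point. Let $U$ consist of the nodes with $\pi_v>\pi'_v$ and the entries with $\pi_v=\pi_v'$. On each arc between $U$ and its complement, $q$ sends at least as much out of $U$ as $q'$. Moreover, $b_v=c_v\ge b_v'$ at exits in $U$ and at entries outside $U$. By (4), the point $(b,q,\pi)$ is optimal, so $b(V_+)=T_\Delta$.

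The objective defining $\Phi$ is jointly convex in $(\pi,\Delta)$ and has the subgradient $(0,b(V_+))$ at this point. Thus,
$$\Phi(\Delta')\ge\Phi(\Delta)+(\Delta'-\Delta)T_\Delta\qquad\text{for all }\Delta,\Delta'\ge0.$$
Since $\Phi(0)=0$, we get $\Phi(\Delta)\le\Delta T_\Delta$. For $\Delta>1$, we also get $T_1\le(\Phi(\Delta)-\Phi(1))/(\Delta-1)\le T_\Delta$. Finally, dividing potentials by $\Delta$ and flows by $\Delta^{1/r}$ shows $T_\Delta\le\Delta^{1/r}T_1$. ∎

From now on, flows vanish on arcs of weight zero. We measure them by
$$\|q\|=\Big(\sum_{a:\,w_a>0}w_a^{-r}|q_a|^{r+1}\Big)^{1/(r+1)},$$
so that Hölder's inequality reads $\sum_a|q_ax_a|\le\|q\|(\sum_aw_a|x_a|^p)^{1/p}$. Paths in a decomposition of a flow always follow the direction of the flow.

**Lemma 3.** *Let $L$ be a $K$-cost and let $F=pK$. From a minimizer of (2) for $S=\emptyset$, one obtains an acyclic flow $q$ with $\|q\|\le p$ that decomposes into paths of total value at most $F$ and satisfies*
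$$
\sum_aw_a|x_a|^p+L(\pi)\ \ge\ \overline W_L(\emptyset)-\sum_aq_a(\nabla_a\pi-x_a)\qquad(\pi\in\mathbb R^V,\ x\in\mathbb R^A).\tag{5}
$$

*Proof.* Let $\pi^0$ be the minimizer, $W=W_L(\emptyset)$, and $q^0_a=pw_a\operatorname{sgn}(\nabla_a\pi^0)|\nabla_a\pi^0|^{p-1}$. We set $q=q^0/\max\{1,W\}$. From $\|q^0\|^{r+1}\le p^{r+1}W$, we obtain $\|q\|\le p$.

By optimality, the vector of net inflows of $q^0$ is a subgradient of $L$ at $\pi^0$. Convexity thus bounds the left-hand side of (5) from below by $W-\sum_aq_a^0(\nabla_a\pi-x_a)$. Since the left-hand side is nonnegative, this bound may be divided by $\max\{1,W\}$. This proves (5).

Now add a node of potential $\beta$ for each $\beta\in\Gamma_K$. Regard every term of $L$ as an arc from its node $v$ to $\beta$ that carries its share of the subgradient. The extended flow is conserved on $V$. It never runs toward a higher potential, and it runs strictly downward on arcs of $A$. The sum of flow times potential drop over all arcs is at most $pW$. Decompose the extended flow into paths that start and end at added nodes. Each path that uses an arc of $A$ drops by at least $1/K$. Hence, these paths have total value at most $pKW$, and scaling proves the claim. ∎

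In particular, $|q_a|\le F$, and $\sum_aq_a\nabla_a\theta\le F$ for all $\theta\in[0,1]^V$.

## 3. Why Stronger Guarantees are Difficult

We now show that the restrictions in Theorem 1 are needed. The reduction adapts the one for capacitated flows in [8]. We use that finding a $k$-clique in a regular graph with $N$ nodes is W[1]-hard and, under the exponential time hypothesis, impossible in time $f(k)N^{o(k)}$ [6].

**Theorem 4.** *Let $\langle I\rangle$ denote the encoding length of an instance.*

*(i) Under Assumption 1, it is W[1]-hard to decide whether removing at most $k$ arcs can cause a positive load shed. This holds even with one entry, one exit, and a network that no such attack disconnects. The exponential time hypothesis excludes the running time $f(k)\langle I\rangle^{o(k)}$. Unless FPT = W[1], the guarantee of Theorem 1 cannot be achieved in time $f(k)(\langle I\rangle/\varepsilon)^{O(1)}$.*

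*(ii) Let protected arcs be allowed, and let Assumption 1 be violated either by two potential bounds or by one flow bound. Unless FPT = W[1], the minimal delivered load cannot be approximated within any factor polynomial in $n+m$ in time $f(k)\langle I\rangle^{O(1)}$.*

*Proof.* (i) Take a $d$-regular graph with $N>k$ nodes and $2\le k\le d+1$. Turn its edges into arcs of resistance 1, which we call unit arcs. Add an entry $s$ and an exit $t$. Join each original node to $s$ by $h$ unit arcs and to $t$ by one arc of resistance $\Lambda_0$, which we call strong. Put $\xi_1=(d/h)^r$ and $\xi_2=\Lambda_0(h+d)^r$. We choose $h$ and $1/\Lambda_0$ polynomial in $N$ such that
$$h\ge dk+k+2,\qquad pdk\,\xi_1\le\tfrac12,\qquad p(hN+dk)\,\xi_2\le\tfrac12 .$$
No $k$ arcs disconnect this network.

Let $E(S)$ be the flow value after the attack $S$ for $\pi_s=1$ and $\pi_t=0$. It equals the minimum of $\sum_{a\notin S}\Lambda_a^{-1/r}|\nabla_a\pi|^p$ under these boundary values. Suppose first that $S$ consists of the strong arcs of a node set $Q$. Let $e(Q)$ be the number of original edges leaving $Q$. Unit arcs carry at most one unit of flow, so $\pi_v\ge1-\xi_1$ on $Q$ and $\pi_v\le\xi_2$ at the other original nodes. Bernoulli's inequality and a comparison with the indicator vector of $Q\cup\{s\}$ give
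$$h(N-|Q|)+e(Q)-1\le E(S)\le h(N-|Q|)+e(Q).$$
Removing a unit arc lowers $E$ by at most 1.

Set $E_0=h(N-k)+k(d-k+1)$. If $S$ consists of the strong arcs of a $k$-clique, then $E(S)\le E_0$. Every other attack has $E(S)\ge E_0+1$. Indeed, for $|Q|=k$ the number $e(Q)$ is larger by at least 2, and for $|Q|<k$ we use $h\ge dk+k+2$. With $c_s=c_t=E_0+1$, we have $T(S)=\min\{E(S),E_0+1\}$. All claims follow, the last one with $\varepsilon=1/(2E_0)$.

(ii) Add a node $s_0$, joined to $s$ by $E_0+1$ unit arcs, and a path $s_0,u,t$ of two unit arcs. All new arcs are protected. Now $s_0$ is the only entry, $c_{s_0}=c_t=1$, and the potential interval is $[0,3]$. Every flow arises by scaling from the normalized solution with $\pi_{s_0}=1$ and $\pi_t=0$. A total drop $\Delta$ delivers at most $(E_0+2)\Delta^{1/r}$, and the full load needs a drop of at most 2.

In the normalized solution, $\pi_u=1/2$ and $\pi_s=(E_0+1)^r/((E_0+1)^r+E(S)^r)$. Hence, $\pi_s-\pi_u\ge N^{-O(1)}$ for a clique attack and $\pi_s\le\pi_u$ otherwise. Impose the bounds $\pi_u\ge3/2$ and $\pi_s\le3/2+2^{-N}$. A clique attack then leaves an exponentially small load, whereas every other attack leaves the load 1.

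Alternatively, add a protected unit arc $(s,u)$ with upper flow bound $2^{-N}$. Its flow $q_0$ in the normalized solution satisfies
$$(E_0+1)(1-\pi_s)^{1/r}-E(S)\pi_s^{1/r}=q_0=\pi_u^{1/r}-(1-\pi_u)^{1/r},\qquad\pi_s-\pi_u=\varphi(q_0).$$
If $E(S)\ge E_0+1$, then $q_0\le0$, because $q_0>0$ would give $\pi_s<1/2<\pi_u$. In the same way, $E(S)\le E_0$ implies $q_0>0$. In this case, a small $q_0$ gives $|\pi_s-1/2|=O(q_0+q_0^r)$ and thus $q_0\ge2^{-1/r}-O(E_0(q_0+q_0^r))$. Therefore $q_0\ge N^{-O(1)}$, and we obtain the same gap. ∎

## 4. A Decomposition Approach for Attacks

In this section, we fix $k\ge1$, $\eta\in(0,1)$, and $K$, and we set $F=pK$. A quantity is *bounded* if it is at most a computable function of these parameters. A computation is *efficient* if its number of steps is a bounded multiple of $(n+m)^{O(1)}$. We call $(S,\pi)$ *admissible* if
$$|S|\le k,\qquad\pi\in[0,1]^V,\qquad\sum_{a\notin S}w_a|\nabla_a\pi|^p\le1 .$$

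Distances are measured by
$$
d(u,v)=\min\{\|g\|:g\text{ is a unit }u\text{-}v\text{ flow}\}=\sup\Big\{\psi_u-\psi_v:\sum_aw_a|\nabla_a\psi|^p\le1\Big\}.\tag{6}
$$
The equality is norm duality, and the value $\infty$ is allowed. The function $d$ satisfies the triangle inequality, and $d(u,v)\le w_a^{-1/p}$ for every arc $a=(u,v)$.

Let $D\subseteq V$, and let $H$ be a set of arcs with both ends in $D$. For $Y\subseteq D$, let $\partial_HY$ be the set of arcs of $H$ with exactly one end in $Y$, and let
$$
\operatorname{cap}(Y)=\min\Big\{\sum_{a\notin H}w_a|\nabla_a\theta|^p:\ \theta\in[0,1]^V,\ \theta=0\text{ on }Y,\ \theta=1\text{ on }D\setminus Y\Big\}.\tag{7}
$$
We call $(D,H,Y)$ an *$(M,\rho)$-cut* if $\operatorname{cap}(Y)\le M$, $|\partial_HY|\le M$, and all of $D$ is within distance $\rho$ of some node $z$.

For each such cut, we fix a minimizer $\theta$ of (7). We denote the ends of an arc $a$ by $a^-$ and $a^+$ so that $\theta_{a^-}\le\theta_{a^+}$. The *level* of $a$ is $\theta(a)=\theta_{a^+}$.

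### 4.1. Splitting the Problem Along a Cut

We first show that admissible potentials have few possible patterns on a mass that is cheap to collect.

**Lemma 5.** *Let $\nu\in\mathbb R^V_{\ge0}$ have total mass at most $2M$. Let $g$ be a flow with net outflow $\nu_v$ at every $v\ne z$ and $\|g\|\le\zeta$, and let $K'\ge4M/\zeta$. There is a list $\mathcal B\subseteq\Gamma_{K'}^V$ of at most $(K'+1)^{2Mk/\zeta+1}$ vectors, computable in polynomial time per vector, such that for every admissible $(S,\pi)$ some $\beta\in\mathcal B$ satisfies*
$$\sum_v\nu_v|\pi_v-\beta_v|\le3\zeta .$$

*Proof.* Cancel all cycles of $g$ and process the nodes in topological order. Each node holds its own mass and the mass that it has received. If the node is $z$ or holds at least $\zeta/k$, it keeps this mass and is called a hub. Otherwise, it forwards the mass along its outgoing arcs in proportion to $g$. By induction, the mass sent along an arc $a$ is at most $\min\{|g_a|,\zeta/k\}$. There are at most $2Mk/\zeta+1$ hubs.

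Let $\nu_{vh}$ be the mass that starts at $v$ and ends at the hub $h$. For admissible $(S,\pi)$,
$$\sum_{v,h}\nu_{vh}|\pi_v-\pi_h|\le\sum_{a\in S}\frac\zeta k+\sum_{a\notin S}|g_a||\nabla_a\pi|\le2\zeta .$$
For each choice of values $x_h\in\Gamma_{K'}$ at the hubs, add to $\mathcal B$ the vector obtained by rounding $\sum_h\nu_{vh}x_h/\nu_v$ down to $\Gamma_{K'}$. Entries with $\nu_v=0$ are set to zero. If $x_h$ is $\pi_h$ rounded down, the two roundings add at most $4M/K'\le\zeta$ to the error. ∎

The next result separates two parts of an attack whenever there is a gap between their levels.

**Proposition 6.** *For every $M\ge1$, one can compute $\rho(M)>0$, a multiple $K'$ of $K$, and thresholds $1=\tau_0>\dots>\tau_{2k}>0$ that depend only on $k,\eta,K,M$ and have the following property.*

*Given an $(M,\rho(M))$-cut and $0\le i<2k$, there are weights $w^1,w^2$, a list $\mathcal B$, and, for each $K$-cost $L$ and each $\beta\in\mathcal B$, two $K'$-costs $L^1_\beta,L^2_\beta$ such that*
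$$
\Big|\,\overline W_L(S_1\cup S_2)-\min\Big\{1,\ \min_{\beta\in\mathcal B}\Big(\overline W^{\,1}_{L^1_\beta}(S_1)+\overline W^{\,2}_{L^2_\beta}(S_2)\Big)\Big\}\Big|\le\eta\tag{8}
$$
*whenever $|S_1\cup S_2|\le k$, all levels in $S_1$ are at most $\tau_{i+1}$, and all levels in $S_2$ are at least $\tau_i$. Here, $\overline W^{\,j}$ refers to the weights $w^j$. For bounded $M$, the size of $\mathcal B$ is bounded and the construction is efficient.*

*Proof.* **Constants.** Choose $C_0$ with $(s+t)^p\le(1+\eta)s^p+C_0t^p$ for all $s,t\ge0$, and set $C=2^pC_0$. Choose an integer $J\ge1$ and then, successively, positive numbers $\zeta_i$ and $\tau_{i+1}\le2^{-J}\tau_i$ such that
$$
2^pC\Big(\frac2J\Big)^{p-1}\le\frac\eta4,\qquad3\zeta_i\Big(2^pC\Big(\frac{2^J}{\tau_i}\Big)^{p-1}+F\Big)\le\frac\eta4,\qquad(M\tau_{i+1})^{1/(r+1)}\le\frac{\zeta_i}2.\tag{9}
$$
Finally, set $\rho(M)=\min_i\zeta_i/(4M)$, and let $K'\ge1/\rho(M)$ be a multiple of $K$.

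**Boundary values.** On each arc $a\notin H$, send $w_a|\nabla_a\theta|^{p-1}$ units from $a^-$ to $a^+$. By the optimality of $\theta$, this flow is conserved outside $D$. It therefore decomposes into paths $P$ from $Y$ to $D\setminus Y$ along which $\theta$ strictly increases. Their values $\mu_P$ satisfy
$$
\sum_{P\ni a}\mu_P=w_a|\nabla_a\theta|^{p-1}\quad(a\notin H),\qquad\sum_P\mu_P=\operatorname{cap}(Y)\le M.\tag{10}
$$
Let $o(P)$ be the last node of $P$ with $\theta\le\tau_{i+1}$. Define $\nu$ by placing the mass $\mu_P$ at $o(P)$ for each $P$, and the mass 1 at $a^-$ for each $a\in\partial_HY$. The total mass is at most $2M$.

Send each mass $\mu_P$ back along $P$ to $Y$, and call this flow $g'$. By (10) and $(p-1)r=1$,
$$\|g'\|^{r+1}\le\sum_a|g_a'||\nabla_a\theta|\le M\tau_{i+1}.$$
Sending all mass from $Y$ to $z$ requires a flow of norm at most $2M\rho(M)$. The sum of the two flows has norm at most $\zeta_i$. Let $\mathcal B$ be the list from Lemma 5.

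**Subproblems.** Let $\chi$ be the function that takes the value $1-j/J$ at $2^{-j}\tau_i$ for $j=0,\dots,J$, is linear between these points, and is constant beyond them. We abbreviate $\chi_v=\chi(\theta_v)$. The slope of $\chi$ at $t$ is at most $2/(Jt)$ and at most $2^J/\tau_i$. For arcs on the paths, put $\gamma_a=|\nabla_a\chi|^p/|\nabla_a\theta|^{p-1}$. Since $\sum_{a\in P}|\nabla_a\chi|=1$, the slope bounds give
$$
\sum_{a\in P}\gamma_a\theta_{a^-}^{\,p-1}\le\Big(\frac2J\Big)^{p-1},\qquad\sum_{a\in P}\gamma_a\le\Big(\frac{2^J}{\tau_i}\Big)^{p-1}.\tag{11}
$$
We define the penalty
$$R_\beta(\pi)=C\sum_P\mu_P\sum_{a\in P}\gamma_a|\pi_{a^-}-\beta_{o(P)}|^p+F\sum_{a\in\partial_HY}|\pi_{a^-}-\beta_{a^-}|.$$
Writing $L(\pi)=\sum_vL_v(\pi_v)$, we set
$$w^1_a=(1-\chi_{a^+})w_a,\quad w_a^2=\chi_{a^+}w_a,\quad L^1_\beta=\sum_v(1-\chi_v)L_v+R_\beta,\quad L^2_\beta=\sum_v\chi_vL_v+R_\beta .$$
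Note that $w^1$ vanishes on $S_2$ and $w^2$ vanishes on $S_1$. Let $S=S_1\cup S_2$, and let $\Omega$ denote the outer minimum in (8).

**Upper bound on $\Omega$.** We show $\Omega\le\overline W_L(S)+\eta$. We may assume $W_L(S)<1$, so that a minimizer $\pi$ of (2) makes $(S,\pi)$ admissible. Using $\pi$ in both subproblems gives $\Omega\le W_L(S)+2R_\beta(\pi)$. It thus suffices to prove $R_\beta(\pi)\le\eta/2$ for the vector $\beta$ from Lemma 5.

Let $e_P=\sum_{a\in P\setminus S}|\nabla_a\pi|^p/|\nabla_a\theta|^{p-1}$. By (10), we have $\sum_P\mu_Pe_P\le1$. Consider an arc $a\in P$ with $\gamma_a>0$. Then $\theta_{a^+}>\tau_{i+1}$ and $\theta_{a^-}<\tau_i$. Hence, $o(P)$ equals or precedes $a^-$, and all arcs of $P$ between these two nodes have their level in $(\tau_{i+1},\tau_i)$. None of these arcs belongs to $S$, so Hölder's inequality gives
$$|\pi_{a^-}-\pi_{o(P)}|^p\le\theta_{a^-}^{\,p-1}e_P .$$
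We combine this with (11), the inequality $(s+t)^p\le2^p(s^p+t^p)$, and $|\pi_v-\beta_v|\le1$. By (9), we obtain
$$R_\beta(\pi)\le2^pC\Big(\frac2J\Big)^{p-1}+\Big(2^pC\Big(\frac{2^J}{\tau_i}\Big)^{p-1}+F\Big)\sum_v\nu_v|\pi_v-\beta_v|\le\frac\eta2 .$$

**Lower bound on $\Omega$.** We show $\overline W_L(S)\le\Omega+\eta$ and may assume $\Omega<1$. Let $\beta$ attain $\Omega$, and let $\pi^1,\pi^2$ be minimizers of the two subproblems. We glue them to $\pi_v=(1-\chi_v)\pi_v^1+\chi_v\pi_v^2$. With $y_a=(1-\chi_{a^+})\nabla_a\pi^1+\chi_{a^+}\nabla_a\pi^2$, a direct calculation and convexity show
$$|\nabla_a\pi-y_a|=|\nabla_a\chi|\,|\pi^1_{a^-}-\pi^2_{a^-}|,\qquad w_a|y_a|^p\le w^1_a|\nabla_a\pi^1|^p+w_a^2|\nabla_a\pi^2|^p .$$
On $H\setminus\partial_HY$, we have $\nabla_a\chi=0$. Apply Lemma 3 to the network without $S$, with $x_a=y_a$ on $H$ and $x_a=\nabla_a\pi$ elsewhere. This gives
$$
\begin{aligned}
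\overline W_L(S)\le{}&(1+\eta)\sum_{a\notin S}w_a|y_a|^p+L(\pi)\\
&+C_0\sum_{a\notin H}w_a|\nabla_a\chi|^p|\pi^1_{a^-}-\pi^2_{a^-}|^p+F\sum_{a\in\partial_HY}|\pi^1_{a^-}-\pi^2_{a^-}| .
\end{aligned}
$$
By (10), we have $w_a|\nabla_a\chi|^p=\sum_{P\ni a}\mu_P\gamma_a$ for $a\notin H$. The second line is therefore at most $R_\beta(\pi^1)+R_\beta(\pi^2)$. Moreover, $L_v(\pi_v)\le(1-\chi_v)L_v(\pi^1_v)+\chi_vL_v(\pi_v^2)$. Altogether, $\overline W_L(S)\le(1+\eta)\Omega\le\Omega+\eta$. ∎

### 4.2. Chains of Cuts that Meet Every Harmful Attack

There may be many arcs with a large flow, but they lie in few small balls.

**Lemma 7.** *Let $q$ be the flow of Lemma 3 and let $\delta,\sigma>0$. Let $Z$ be a set of nodes with pairwise distances larger than $\sigma$, each incident to an arc with $|q_a|\ge\delta$. Then $|Z|$ is at most a computable function of $F$, $\delta$, and $\sigma$.*

*Proof.* Sort $Z$ by a topological order of $q$ and divide it into consecutive groups of $h=\lceil2F/\delta\rceil$ nodes. The paths of $q$ have total value at most $F$, and each node of $Z$ lies on paths of total value at least $\delta$. In a full group, the visits of paths thus have total value at least $2F$. Consequently, two nodes of the group lie on common paths of total value at least $F/h^2$.

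The subpaths between these two nodes form a flow of norm at least $\sigma F/h^2$ that is dominated by $q$. By the topological order, the flows obtained from different groups use disjoint arcs. Since $\|q\|\le p$, there are at most $(ph^2/(\sigma F))^{r+1}$ full groups. ∎

A *chain* is a sequence of at most $n$ cuts $(D,H,Y_1),\dots,(D,H,Y_s)$ with $Y_1\subseteq\dots\subseteq Y_s$, all of which are $(M,\rho(M))$-cuts for the same $M$.

**Proposition 8.** *For a $K$-cost $L$, one can efficiently compute a set $A_0\subseteq A$ of bounded size and a bounded number of chains, each with bounded $M$, such that the following holds. Every $S$ with $|S|\le k$ and $\overline W_L(S)<\overline W_L(\emptyset)-\eta$ meets $A_0$ or meets $\partial_HY_l$ for a cut of one of the chains.*

*Proof.* **Constants.** Let $q$ be the flow of Lemma 3. Set $\delta=\eta/k^2$ and $\lambda=\delta/3$. Choose $\sigma_0\in(0,1]$ with $4\sigma_0(2k+1)kF\le\eta/(3k)$. For $i=0,\dots,2k^2-1$, let
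$$C_i=(3k+1)(2/\sigma_i)^p,\qquad\kappa_i=\frac\eta{3kC_i}.$$
Since $p>1$, we can choose $M_i\ge1$ so that $\kappa_ix+\lambda y\le F+px^{1/p}$ and $x,y\ge0$ imply $x,y\le M_i$. We then set $\sigma_{i+1}=\min\{\sigma_i/6,\rho(M_i)/2\}$.

**Construction.** We do the following for each $i$. Call an arc *heavy* if $w_a\ge\sigma_i^{-p}$ and *light* otherwise. Add all light arcs with $|q_a|\ge\delta$ to $A_0$. Each of them contributes at least $(\sigma_i\delta)^{r+1}$ to $\|q\|^{r+1}$, so their number is bounded.

Among the ends of arcs with $|q_a|\ge\delta$, choose a maximal set of centers with pairwise distances larger than $\sigma_{i+1}$. Its size is bounded by Lemma 7. For each center $z$, let $D=\{v:d(v,z)\le2\sigma_{i+1}\}$, and let $H$ be the set of heavy arcs with both ends in $D$. For $Y\subseteq D$, consider
$$h(Y)=\kappa_i\operatorname{cap}(Y)+\sum_{a\in\partial_HY}u_a-\sum_{a\in H}q_a\nabla_a\mathbb 1_Y ,$$
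initially with $u_a=\max\{\lambda,|q_a|\}$. Then $h\ge0$ and $h(\emptyset)=h(D)=0$. Replacing two potentials by their pointwise minimum and maximum does not increase the sum of their energies. Thus, $\operatorname{cap}$ is submodular, and so is $h$.

Process the arcs of $H$ one by one, and decrease $u_a$ as far as possible subject to $u_a\ge\lambda$ and $h\ge0$. Each step requires two submodular minimizations, which take polynomially many steps and evaluations of $h$ [20]. Call $Y$ *tight* if $h(Y)=0$. Tight sets remain tight during the process. Hence, in the end, every arc with $u_a>\lambda$ lies in $\partial_HY$ for some tight $Y$.

Let $Y$ be tight, and let $\psi=1-\theta$ for a minimizer $\theta$ of (7). Then
$$\kappa_i\operatorname{cap}(Y)+\lambda|\partial_HY|\le\sum_{a\in A}q_a\nabla_a\psi-\sum_{a\notin H}q_a\nabla_a\psi\le F+p\operatorname{cap}(Y)^{1/p}.$$
Therefore, $(D,H,Y)$ is an $(M_i,\rho(M_i))$-cut.

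Tight sets are closed under unions and intersections. For $v\in D$, compute the smallest tight set $Y(v)$ that contains $v$. Number the nodes of $D$ by nondecreasing $|Y(v)|$, and let $Y_l=Y(v_1)\cup\dots\cup Y(v_l)$. This is the chain associated with $i$ and $z$.

If $v$ first appears in $Y_l$, then $Y(v)\subseteq Y(v_l)$ and $|Y(v)|\ge|Y(v_l)|$, so $Y(v)=Y(v_l)$. Hence, no tight set separates two nodes that first appear together. It follows that every arc with $u_a>\lambda$ lies in some $\partial_HY_l$.

**Selecting a chain.** Let $S$ be as in the statement with $S\cap A_0=\emptyset$, and let $\pi$ be a minimizer of (2). Then $(S,\pi)$ is admissible. Inequality (5), with $x_a=0$ on $S$ and $x_a=\nabla_a\pi$ elsewhere, gives
$$\sum_{a\in S}q_a\nabla_a\pi>\eta .$$
Let $U$ be the set of ends of the arcs in $S$. There are fewer than $2k^2$ pairs in $U$, so for some $i$ none of their distances lies in $(\sigma_{i+1},\sigma_i]$. We write $\sigma=\sigma_i$ and $\sigma'=\sigma_{i+1}$. The relation $d\le\sigma'$ is an equivalence relation on $U$, and both ends of a heavy arc of $S$ lie in the same class.

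Group the heavy arcs of $S$ by their classes, and let each light arc form its own group. Some group $S_0$ satisfies
$$\sum_{a\in S_0}q_a\nabla_a\pi>\frac\eta k.\tag{12}$$
This group contains an arc with $|q_a|>\delta$. Since $S\cap A_0=\emptyset$, it consists of the heavy arcs of a class $U_0$, and some center $z$ is within distance $\sigma'$ of a node of $U_0$.

Consider the sets $D$ and $H$ of this center. We have $U_0\subseteq D$. The nodes of $U\setminus U_0$ have distance more than $\sigma-\sigma'$ from $z$ and thus lie outside $D$. Hence, $S\cap H=S_0$. It remains to show that $u_a>\lambda$ for some $a\in S_0$. Suppose that $u_a=\lambda$ on all of $S_0$.

**Level sets of $\pi$.** For $v\in D$, decompose an optimal unit $v$-$z$ flow in (6) into paths, and stop each path at its first node in $U\cup\{z\}$. The stopped paths avoid $S$. By Hölder's inequality, the average variation of $\pi$ along them is at most $d(v,z)\le\sigma$. Thus, every value of $\pi$ on $D$ is within $\sigma$ of a value of $\pi$ on $U\cup\{z\}$.

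Call $t\in[0,1]$ *good* if it differs by at least $2\sigma$ from all values of $\pi$ on $U\cup\{z\}$. The remaining $t$ have measure at most $4\sigma(2k+1)$. Let $Y^t=\{v\in D:\pi_v>t\}$, and fix a good $t$. All values of $\pi$ on $D$ differ from $t$ by at least $\sigma$. A heavy arc outside $S$ has $|\nabla_a\pi|\le\sigma$. Therefore, $\partial_HY^t\subseteq S_0$.

We claim that $\operatorname{cap}(Y^t)\le C_i$. For each $v\in U\setminus U_0$, formula (6) provides a potential $\psi^v$ of energy at most 1 that vanishes at $v$ and is at least $\sigma-\sigma'$ at $z$. Again by (6), it is at least $\sigma-3\sigma'\ge\sigma/2$ on $D$. Let $\psi$ be the pointwise minimum of
$$\frac12+\frac{\pi-t}{2\sigma}\qquad\text{and}\qquad\frac{2\psi^v}\sigma\quad(v\in U\setminus U_0),$$
clipped to $[0,1]$. Then $\psi=\mathbb 1_{Y^t}$ on $D$ and $\psi=0$ on $U\setminus U_0$.

The arcs outside $S$ contribute at most $(2k+1)(2/\sigma)^p$ to the energy of $\psi$. Each light arc of $S$ contributes at most $\sigma^{-p}$. The heavy arcs of $S\setminus H$ have both ends in $U\setminus U_0$ and contribute nothing. Using $1-\psi$ in (7) proves the claim.

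For good $t$, the inequality $h(Y^t)\ge0$ now gives
$$\sum_{a\in S_0}q_a\nabla_a\mathbb 1_{Y^t}=\sum_{a\in H}q_a\nabla_a\mathbb 1_{Y^t}\le\kappa_iC_i+k\lambda=\frac{2\eta}{3k}.$$
For every other $t$, the left-hand side is at most $kF$. Integrating over $t\in[0,1]$ yields $\sum_{a\in S_0}q_a\nabla_a\pi\le\eta/k$, which contradicts (12). ∎

## 5. An Approximation Scheme for Potential-Based Flow Interdiction

We now compute a short list of attacks that represents all feasible attacks for several costs at once. To preserve independence, we use the following result [14, Theorem 1.3]. Let $\mathcal F$ be a family of independent $i$-sets in a matroid given by a rational matrix. In deterministic time $2^{O(k)}$ times a polynomial, one can select at most $\binom ki$ of its members with this property: if a set $Z$ with $|Z|\le k-i$ is disjoint from some member of $\mathcal F$ and their union is independent, then the same is true for some selected member.

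Algorithm 1 receives weights $w$, a finite family $\mathcal L$ of $K$-costs, a set $B$ of arcs that may be removed, and a remaining budget $j$. The numbers $k$ and $\eta$ are the same in all calls, whereas $K$ grows.

**Algorithm 1:** $\operatorname{Rep}(w,\mathcal L,B,j)$

1. If $j=0$ or $B=\emptyset$, return $\{\emptyset\}$. Otherwise, initialize $\mathcal C\leftarrow\{\emptyset\}$.
2. For each $L\in\mathcal L$, apply Proposition 8. Call $\operatorname{Delete}(a,B)$ for every $a\in A_0\cap B$, and call $\operatorname{Search}(\{1,\dots,s\},B)$ for every chain $Y_1,\dots,Y_s$.
3. Discard all sets in $\mathcal C$ that have more than $j$ arcs or are not in $\mathcal X$.
4. Group the remaining sets $S$ by $|S|$ and by the vector $(\lfloor\overline W_L(S)/\eta\rfloor)_{L\in\mathcal L}$. Apply the result of [14] to each group, and return the selected sets.

$\operatorname{Delete}(a,B')$: Let $w'$ arise from $w$ by setting $w_a=0$. Add $S\cup\{a\}$ to $\mathcal C$ for all $S\in\operatorname{Rep}(w',\mathcal L,B'\setminus\{a\},j-1)$.

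$\operatorname{Search}(I,B')$: Stop if $I$ or $B'$ is empty. Otherwise, let $l$ be a median of $I$, and take all levels with respect to $Y_l$.

- (a) Call $\operatorname{Delete}(a,B')$ for all $a\in B'\cap\partial_HY_l$.
- (b) For $i=0,\dots,2k-1$, apply Proposition 6. Let $B_1=\{a\in B':\theta(a)\le\tau_{i+1}\}$ and $B_2=\{a\in B':\theta(a)\ge\tau_i\}$. For $t=1,2$, compute
$$\mathcal R_t=\operatorname{Rep}\big(w^t,\{L^t_\beta:L\in\mathcal L,\ \beta\in\mathcal B\},B_t,j-1\big).$$
Add all sets $S_1\cup S_2$ with $S_1\in\mathcal R_1$ and $S_2\in\mathcal R_2$ to $\mathcal C$.
- (c) Call Search for the indices of $I$ below $l$ and the arcs of $B'$ with level at most $\tau_k$. Call it again for the indices of $I$ above $l$ and the remaining arcs of $B'$.

**Theorem 9.** *Let weights $w\ge0$, a finite nonempty family $\mathcal L$ of $K$-costs, and $\eta_0\in(0,1)$ be given. For $\eta=\eta_0/(3\cdot2^k)$, the call $\operatorname{Rep}(w,\mathcal L,A,k)$ returns a list $\mathcal R\subseteq\mathcal X$ such that for every $S\in\mathcal X$ there is an $S'\in\mathcal R$ with*
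$$|\overline W_L(S)-\overline W_L(S')|\le\eta_0\qquad\text{for all }L\in\mathcal L.$$
*For a computable function $f_0$ of $k,\eta_0,K$, and $|\mathcal L|$, the list has at most $f_0$ members and the call takes $f_0\cdot(n+m)^{O(1)}$ steps.*

*Proof.* Let $e_0=0$ and $e_j=2e_{j-1}+3\eta$, so that $e_k\le\eta_0$. We prove the following claim by induction on $j$.

> Let $S\subseteq B$ with $|S|\le j$, and let $Z\subseteq A\setminus B$ with $S\cup Z\in\mathcal X$. Then some returned set $S'\subseteq B$ satisfies $|S'|\le|S|$, $S'\cup Z\in\mathcal X$, and $|\overline W_L(S)-\overline W_L(S')|\le e_j$ for all $L\in\mathcal L$.

The claim is trivial for $j=0$ or $B=\emptyset$. Step 4 adds an error of at most $\eta$ and preserves the other two properties. Hence, it suffices to find a suitable set in $\mathcal C$ with error at most $2e_{j-1}+2\eta$. This is possible in each of the following situations.

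*A call $\operatorname{Delete}(a,B')$ is made with $a\in S\subseteq B'$.* Apply the induction hypothesis to $S\setminus\{a\}$ and $Z\cup\{a\}$.

*In some Step (b), we have $S=S_1\cup S_2$ with nonempty sets $S_1\subseteq B_1$ and $S_2\subseteq B_2$.* Both parts have at most $j-1$ arcs. Apply the induction hypothesis to $S_1$ and $Z\cup S_2$ to obtain $S_1'$. Then apply it to $S_2$ and $Z\cup S_1'$ to obtain $S_2'$. Inequality (8) holds for both $S_1\cup S_2$ and $S_1'\cup S_2'$, so the error is at most $2e_{j-1}+2\eta$.

If $\overline W_L(S)\ge\overline W_L(\emptyset)-\eta$ for all $L$, the empty set is suitable, because removing arcs never increases $\overline W_L$. Otherwise, Proposition 8 applies for some $L$. If $S$ meets $A_0$, the first situation occurs. If not, Search is called with $S\subseteq B'$, and $S$ contains an arc $a\in\partial_HY_h$ with $h\in I$. We show that such a call leads to one of the two situations or to another such call with a smaller $I$.

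If $a\in\partial_HY_l$, Step (a) gives the first situation. Otherwise, $h\ne l$, and there are two cases.

- Let $h<l$. Both ends of $a$ lie in $Y_l$, so $\theta(a)=0$. If all levels in $S$ are at most $\tau_k$, we continue with the first call in Step (c). Otherwise, one of the $k$ intervals $(\tau_{i+1},\tau_i)$ with $k\le i<2k$ contains no level of $S$. For this $i$, the second situation occurs.
- Let $h>l$. Both ends of $a$ lie in $D\setminus Y_l$, so $\theta(a)=1$. If all levels in $S$ exceed $\tau_k$, we continue with the second call in Step (c). Otherwise, one of the intervals with $0\le i<k$ contains no level of $S$, and again the second situation occurs.

Since $h$ remains in $I$, one of the situations is eventually reached. This proves the claim.

For the running time, note that the recursion of Rep has depth at most $k$. From one depth to the next, $K$ and $|\mathcal L|$ grow by amounts that do not depend on the network. Thus, all bounded quantities are bounded in terms of the initial parameters. By Step 4, so are the sizes of all returned lists. The work of one call of Rep, without its recursive calls, is therefore efficient.

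Each tree of Search calls has at most $1+\log_2n$ layers, and the sets $B'$ within a layer are disjoint. Hence, for a bounded number $c$, the sets of removable arcs passed on by one call of Rep have total size at most $c(1+\log_2n)|B|$. It follows that there are at most
$$(k+1)\,m\,\big(c(1+\log_2n)\big)^k$$
calls with $B\ne\emptyset$. Since $(\ln n)^k\le k!\,n$, this is a bounded multiple of $mn$. ∎

*Proof of Theorem 1.* We first find the right scale. Suppose $T(S)>0$. Let $x$ be the largest number such that an entry with $c_v\ge x$ is joined to an exit with $c_v\ge x$ by a path that avoids $S$ and has only weights $w_a\ge x$. Then $x$ is one of the positive numbers among the $w_a$ and $c_v$, and
$$x(n+1)^{-p}\le W_{L^1}(S)\le T(S)\le(pm+n)x .$$
The first inequality holds because the path and its two end terms cover a drop of 1 with at most $n+1$ terms. The last one follows from (4), with $U$ the set of nodes reachable from entries with $c_v>x$ through remaining arcs with $w_a>x$.

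We try all powers of two $\omega$ in the intervals $[x(n+1)^{-p},\,4(pm+n)x]$, for all positive values $x$ among the $w_a$ and $c_v$. These are polynomially many. Dividing $w$ and $c$ by $\omega$ divides $T$ by $\omega$. Let $S^*$ be an optimal attack. If $T(S^*)>0$, some scale gives $T(S^*)\in[1/4,1/2]$. If $T(S^*)=0$, the smallest scale makes every positive value of $T$ at least $1/2$.

Choose $\Delta>1$ with $\Delta^{1/r}\le1+\varepsilon/2$, and set $\eta_0=\varepsilon(\Delta-1)/(16\Delta^p)$. At each scale, apply Theorem 9 to $\mathcal L=\{L^1,L^\Delta\}$. At the scale just identified, both energies of $S^*$ are at most $1/2$ by Lemma 2. Hence, the truncation at 1 affects neither $S^*$ nor its representative $S'$. Applying (3) to both attacks gives
$$T(S')\le\Delta^{1/r}T(S^*)+\frac{(\Delta^p+1)\eta_0}{\Delta-1}\le\Big(1+\frac\varepsilon2\Big)T(S^*)+\frac\varepsilon8 .$$
If $T(S^*)\ge1/4$, this is at most $(1+\varepsilon)T(S^*)$. If $T(S^*)=0$, it forces $T(S')=0$. We evaluate $T$ for all listed attacks by Lemma 2 and return a best one. ∎

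We record three consequences. The effective resistance between $s$ and $t$ is the potential difference caused by a unit $s$-$t$ flow.

**Corollary 10.** *Let $\varepsilon\in(0,1]$.*

*(i) An attack in $\mathcal X$ that maximizes the effective resistance between two given nodes up to the factor $1+\varepsilon$ can be found in $f(k,\varepsilon)(n+m)^{O(1)}$ steps.*

*(ii) Suppose that there are no flow bounds, that all potential intervals contain a common interval of length $\Delta_0>0$, and that they all lie in an interval of length $\Delta_1$. Then the minimal delivered load can be approximated within the factor $(1+\varepsilon)(\Delta_1/\Delta_0)^{1/r}$ in the same time.*

*(iii) Let Assumption 1 be satisfied, and let a defender protect at most $k'$ arcs before the attack. A protection that guarantees at least $1/(1+\varepsilon)$ times the best possible delivered load can be found with at most $(k+1)^{k'}$ runs of the algorithm in Theorem 1.*

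*Proof.* (i) Use the two nodes as the only entry and exit, with sufficiently large loads. The effective resistance is then $T(S)^{-r}$, so it suffices to adjust $\varepsilon$.

(ii) In the notation of the proof of Lemma 2, every attack satisfies $T_{\Delta_0}\le T\le T_{\Delta_1}\le(\Delta_1/\Delta_0)^{1/r}T_{\Delta_0}$. Apply Theorem 1 to the inner interval.

(iii) We use the search tree of [18], starting from $P=\emptyset$. For a protected set $P$, compute a $(1+\varepsilon)$-optimal attack $S_P$ that avoids $P$. If $|P|<k'$, branch to $P\cup\{a\}$ for every $a\in S_P$. Return the set $P$ with the largest value $T(S_P)$.

Let $P^*$ be an optimal protection. Following only branches inside $P^*$, we reach a set $P\subseteq P^*$ with $S_P\cap P^*=\emptyset$. Then $T(S_P)$ is at least the load guaranteed by $P^*$. The returned set guarantees at least $T(S_P)/(1+\varepsilon)$. ∎

## 6. Conclusion

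For power-law networks with a common potential interval and no flow bounds, a nearly worst attack on $k$ arcs can be found in a running time whose exponent depends on neither $k$ nor the accuracy. Under the exponential time hypothesis, exact methods need an exponent that grows linearly in $k$. In this setting and in this approximate sense, the scheme also covers two directions raised in [19], namely disconnected networks and trilevel games.

The function $f$ arises from nested choices of scales and is far too large for computations. It remains open whether it can be lowered to $2^{\operatorname{poly}(k/\varepsilon)}$. It would also be interesting to extend the scheme to compressors and pumps, and to use the chains of Proposition 8 for branching in exact methods.

## Appendix A. Finite Precision

We show that, for rational data, the algorithm runs on a Turing machine in time $f(k,\varepsilon)\langle I\rangle^{O(1)}$.

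Let $\ell$ bound the encoding length of each coefficient in a call of Rep. We call an error *negligible* if it can efficiently be made smaller than $2^{-c(\ell+\log(n+m))}$ for any prescribed bounded $c$. The ellipsoid method [11] solves the convex problems (2), (6), and (7) with rational feasible points and negligible error in the objective.

On $[-1,1]$, the function $|t|^p$ exceeds its tangent at $t_0$ by at least a constant times $|t-t_0|^{\max\{2,p\}}$. Hence, in (2) and (7), the potential differences on arcs of positive weight and the associated flows also have negligible error. We choose all constants in Section 4 rational and for $\eta/2$ instead of $\eta$, which absorbs negligible additive errors. Four steps need further care.

*Balls.* In Proposition 8, halve $\sigma_{i+1}$, choose the centers using the computed flows and distances, and let $D$ consist of the nodes at computed distance at most $3\sigma_{i+1}$ from $z$. Lemma 7, applied to the exact flow with halved thresholds, still bounds the number of centers. The set $D$ contains $U_0$ and has radius at most $4\sigma'\le\min\{\sigma,\rho(M_i)\}$. Each potential $\psi^v$ is at least $\sigma-6\sigma'\ge\sigma/2$ on $D$. These are the only properties of the radii that the proof uses.

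*Submodularity.* Evaluate $\operatorname{cap}(Y)$ by a fixed procedure with error at most a negligible $\xi$, using the exact value zero for $Y\in\{\emptyset,D\}$. Then add $2\xi|Y||D\setminus Y|$. The added function has second differences $-4\xi$, so the sum is exactly submodular. It is rational, vanishes at $\emptyset$ and $D$, and exceeds $\operatorname{cap}$ by a negligible nonnegative amount. With this function and the computed flow, the numbers $u_a$ and the tight sets are computed exactly. Replacing $F$ by $F+1$ in the choice of $M_i$ covers the error in the flow.

*Paths.* In Proposition 6, use a rational near-minimizer $\theta$ with exact boundary values, and replace $M$ by $M+1$. Round the flows $w_a|\nabla_a\theta|^{p-1}$ down. The resulting flow is acyclic and conserved outside $D$ up to a negligible error. Decompose it, and discard all paths that do not lead from $Y$ to $D\setminus Y$. The first relation in (10) then holds with "$\le$" and a negligible deficit, and $\sum_P\mu_P\le M+1$. Equality is used only in the lower bound on $\Omega$. There, the deficit causes a negligible error because the numbers $\gamma_a$ are bounded by (11).

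*Encoding lengths.* Before each call, round all weights and cost coefficients to multiples of a negligible power of two. Since potentials lie in $[0,1]$, every energy changes negligibly. Thus, $\ell+\log(n+m)$ grows by only a bounded factor at each of the $k$ depths. Step 4 groups the sets by their computed energies. Finally, positive values of $T$ have the lower bound given in the proof of Theorem 1. The final comparison therefore detects the value zero exactly and otherwise causes a negligible relative error, which is absorbed by running the algorithm with $\varepsilon/2$.
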